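\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\I}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\renewcommand{\labelenumi}{\textbf{(\roman{enumi})}}

\title{Sleep--Scheduling for Many Independent Intruders:\\ A Constant Factor for Average Cost and Hardness for Discounted Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking of $k$ intruders by $N$ sensors that sleep on timers and cannot be woken early. Each sensor watches its own cell and, when awake, identifies the intruders there without error. The intruders follow independent Markov chains, and the cost combines energy with missed detections. For irreducible aperiodic chains, we give a polynomial-time policy whose long-run average cost is within a universal constant factor of optimal. The factor depends neither on $k$ and $N$ nor on the chains. It holds against a controller that always knows where the intruders are, and it is retained when the chains have to be learned. The discounted problem behaves differently. We give a polynomial-time $O(\log N/\log\log N)$-approximation and show that this is exactly the order of the worst-case gap to the fully informed controller. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy is always within $o(\sqrt{\log N})$ of the discounted optimum. Finally, for intruders with a common transition matrix, we obtain a factor $O(\log N)$ without a central controller or intruder identities, provided that awake sensors can broadcast counts and share random numbers.
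\end{abstract}

\section{Introduction}

A wireless sensor saves energy by switching its radio off, and it then cannot be told that an intruder is approaching. The length of a sleep must therefore be chosen when the sleep begins. Fuemmeler and Veeravalli \cite{FV08} cast the resulting trade-off between energy and tracking error as a partially observable Markov decision process (POMDP). Its state comprises $N$ timers and a belief about the intruder's location, which puts exact dynamic programming out of reach.

Prashanth, Chatterjee and Bhatnagar \cite{PCB} approached this POMDP by Q-learning with function approximation, under both average and discounted cost. They sought a sleeping policy that scales to large networks, has a theoretical guarantee and does not need the mobility model. Their guarantee concerns the limit set of the learning iterates and does not compare the learned policy with an optimal one. They closed with two questions: how to handle multiple intruders, and how to dispense with the central controller.

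We address these questions with guarantees relative to the optimal cost. Multiple intruders create two difficulties beyond the $N^k$ joint locations. First, one wake-up serves all the intruders, so an analysis that treats them separately loses a factor $k$. Second, misses propagate. A sensor that wakes while an intruder is lost sets its timer on poor information, and this causes further misses. When $k$ is large, some intruder may be lost nearly all the time.

Our contributions, for the model of Section~\ref{sec:model}, are as follows.
\begin{enumerate}
\item In the average cost setting, for any number of independent, irreducible and aperiodic intruders, we give a polynomial-time policy within a factor $104$ of optimal (Theorem~\ref{thm:avg}). The comparison is even with an \emph{informed} controller, which sees all the intruders at all times. The same factor is attained when the transition matrices are unknown (Theorem~\ref{thm:learn}).
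\item In the discounted setting, for arbitrary independent chains, we give one polynomial-time policy that is within $O(\log N/\log\log N)$ of the informed optimum for every discount factor (Theorem~\ref{thm:disc}).
\item We show that the two criteria differ in approximability. The worst-case discounted gap to the informed optimum is $\Theta(\log N/\log\log N)$ (Theorem~\ref{thm:gap}). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time policies lose $\Omega(\sqrt{\log N})$ against the true discounted optimum in the worst case (Theorem~\ref{thm:hard}). Both bounds use many intruders with different transition matrices.
\item For intruders with a common transition matrix, we give an $O(\log N)$-approximation that uses only shared random numbers and a broadcast of counts among the awake sensors (Theorem~\ref{thm:local}).
\end{enumerate}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Sections~\ref{sec:avgset}--\ref{sec:learn} treat the average cost, and Sections~\ref{sec:discset}--\ref{sec:lower} the discounted cost. Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

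\section{Related Work}\label{sec:related}

The timer model and the FCR and $Q_{\rm MDP}$ sleeping policies are due to \cite{FV08}. The latter builds on the idea \cite{LCK} of pretending that the state will be observed in the future, which also gives a lower bound on the optimal cost. The model was extended to multiple objects in \cite{FV10} and to general sensing in \cite{FAV}. The last paper finds numerically that its policies approach a lower bound at low tracking error, and it lists distributed control and unknown statistics as open problems. Sensors that can be selected afresh at each step are studied in \cite{AVF,DPB}. For general POMDPs, even approximating the optimal average cost is undecidable \cite{MHC}.

The present work relates to this literature as follows.
\begin{enumerate}
\item We know of no earlier approximation guarantee for timer-based tracking of many intruders. Our informed controller is the relaxation behind $Q_{\rm MDP}$, and we determine the order of its worst-case gap under both criteria.
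\item Waking a sensor when its predicted misses reach the price of a wake-up is a form of cost balancing. This idea is known from TCP acknowledgement \cite{DGS} and stochastic inventory control \cite{LPRS}. There the information available does not depend on the policy, whereas here it does.
\item Our separation of many small contributions from rare large ones is modelled on the core--tail decomposition in auction theory \cite{LY}. Geometric back-off and doubling are standard devices.
\item The hardness proof starts from the set cover theorem of Dinur and Steurer \cite{DS}.
\end{enumerate}

\section{POMDP Formulation}\label{sec:model}

There are $N\ge2$ cells, with one sensor in each, and $k\ge1$ intruders. Intruder $j$ follows a Markov chain $X^j_t$ on the cells with transition matrix $P_j$. The chains are independent and start from fixed cells.

Let $A_t$ be the set of sensors awake at time $t$, with all sensors awake at time $0$. An awake sensor reports, without error, which intruders are in its cell. Intruder $j$ is \emph{detected} at $t$ if $X^j_t\in A_t$ and is \emph{missed} otherwise. After receiving the reports, the controller gives each awake sensor its next wake-up time, which may be any later time or never. A sleeping sensor cannot be reached. For an energy price $c\in(0,1)$, the single-stage cost is
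\[
g_t=c|A_t|+\sum_{j=1}^k\I\{X^j_t\notin A_t\}.
\]
For $k=1$ this is the cost in \cite{PCB}. Note that $g_t\ge c$ always.

A \emph{policy} chooses wake-up times from the reports so far, possibly at random. An \emph{informed policy} is also told all the locations $X^j_t$ before it sets the timers at time $t$. It obeys the same timer constraint and pays the same cost. Every policy is thus an informed policy. We write
\[
C_T(\pi)=\E\sum_{t=1}^Tg_t .
\]
The forced wake-up at time $0$ is not charged under any criterion.

Let $p^j_t$ be the posterior distribution of $X_t^j$ given the reports. It is a point mass if $j$ is detected at $t$. Otherwise it is $p^j_{t-1}P_j$ conditioned on the complement of $A_t$ (see Lemma~\ref{lem:filter}).

\section{Average Cost Setting}\label{sec:avgset}

The average cost of $\pi$ is $J(\pi)=\limsup_{T\to\infty}C_T(\pi)/T$. Let $J^*$ and $J^\circ$ be its infima over policies and over informed policies, so that $J^\circ\le J^*$. In this setting we assume the following.

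\begin{assumption}\label{ass}
Each $P_j$ is irreducible and aperiodic.
\end{assumption}

Let $\nu_j$ be the stationary distribution of $P_j$. Let $t_*$ be a time such that
\[
\sum_j\max_x\|P_j^t(x,\cdot)-\nu_j\|_{\rm TV}\le 1/100\qquad\text{for all }t\ge t_*.
\]
The algorithm does not use $t_*$.

\section{Average Cost Algorithm}\label{sec:avgalg}

\subsection{Algorithm structure}\label{sec:structure}

All our algorithms are built from the following two devices.

\paragraph{Common coins.} Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$, and independent of the intruders. A sensor awake at time $s$ is given a \emph{deadline} and a \emph{polling rate} $q$. It next wakes at the first $t>s$ such that $t$ is the deadline or $U_t\le q$. The coins are drawn ahead of time, so this instruction can be converted into an ordinary timer. Apart from that conversion, all choices at time $s$ depend only on the reports so far and on $U_1,\dots,U_s$. Since the coins are shared, a small $U_t$ wakes many sensors together.

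\paragraph{Meters.} A meter belongs to a sensor $i$ and watches a set $S$ of intruders. It is started at time $0$ and can be restarted only when $i$ is awake. At each wake-up $s$ of $i$, after any restart, the algorithm declares some members of $S$ \emph{fresh}. A fresh intruder must have been detected, by any sensor, at some time in $[\sigma,s]$, where $\sigma$ is the latest start or restart. If $s$ is the last wake-up of $i$ before $t$, put
\[
\mu_t=\sum_{j\text{ fresh at }s}\big[p^j_sP_j^{t-s}\big]_i .
\]
The meter \emph{rings} at the first $t>\sigma$ with $\mu_{\sigma+1}+\dots+\mu_t\ge c$, and a ring forces a restart. At time $s$ one can compute the \emph{ring time}, at which the meter will ring if the sensor is not woken earlier. The sensor's deadline is never later than the ring time.

\subsection{Selection of the base periods}

Define
\[
m_{ij}(x,v)=\sum_{t=1}^vP_j^t(x,i),\qquad
f_i(v)=\sum_{j=1}^k\sum_x\nu_j(x)\min\{c,m_{ij}(x,v)\}.
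\]
If $f_i(2)>c/2$, sensor $i$ never sleeps and has no meters, and we set $u_i=1$. Otherwise its \emph{base period} $u_i$ is the largest $u\in\{1,\dots,N\}$ with $f_i(2u)\le c/2$. Wake-ups at multiples of $u_i$ are shared by all intruders. They are frequent enough that, in steady state, there is usually at most one intruder requiring attention from sensor $i$ between two of them.

\subsection{Balancing Sleep--wake Algorithm for average cost (BSA-A)}

Each sensor $i$ that may sleep has one meter $(i,j)$ for each intruder $j$. These meters restart only when they ring. Each intruder is either \emph{tracked} or \emph{lost}, and all are tracked initially. A lost intruder has a loss time $t_j$, a pool $D^j$ of sensors, and two numbers $h^j_t$ and $z^j_t$. At time $t$, after receiving the reports, the controller does the following.
\begin{enumerate}
\item If $j$ was tracked and is missed, it becomes lost, with $t_j=t$ and $D^j=\emptyset$. If $j$ was lost, is detected, and $U_t\le1/z^j_{t-1}$, it becomes tracked.
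\item For each $j$ that is now lost, add to $D^j$ every sensor $i$ whose meter $(i,j)$ rang at $t$. Set
\[
h_t^j=\min\{h\in\{1,2,4,\dots\}:h\ge c|D^j|\},\qquad z_t^j=\max\{h^j_t,(t-t_j)/2\}.
\]
\item For each awake sensor $i$, declare $j$ fresh if it was detected at some time in $[\max\{\sigma,a\},t]$. Here $\sigma$ is the latest start or restart of meter $(i,j)$, and $a=(\lfloor t/u_i\rfloor-1)u_i$.
\item The deadline of $i$ is the earliest of its ring times and the next multiple of $u_i$. Its polling rate is the largest of $2/u_i$ and the numbers $1/h^j_t$ for which $j$ is lost and $i\in D^j$.
\end{enumerate}
No sleep exceeds $N$ steps. The set-up takes $O(kN^4)$ arithmetic operations and each step takes $O(kN^3)$.

\subsection{Performance of BSA-A}

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{ass}, for every informed policy $\pi$ and every $T$,
\[
C_T(\text{\rm BSA-A})\le104\,C_T(\pi)+O\big(Nk(t_*+N)\big),
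\]
where the implied constant is absolute. In particular, $J(\text{\rm BSA-A})\le104\,J^\circ\le104\,J^*$.
\end{theorem}

The proof, in Appendices~\ref{app:meter} and~\ref{app:avg}, has three steps.
\begin{itemize}
\item When a meter restarts, the next wake-up of that sensor under $\pi$ is already fixed. So $\pi$ either pays for a wake-up before the meter rings or suffers the misses that the meter predicts.
\item Every sensor that has lost sight of intruder $j$ polls at rate at least $1/z^j$. One sufficiently small coin therefore wakes all such sensors together, which limits the propagation of misses.
\item By independence and the choice of $u_i$, the $k$ meters of a sensor can all be charged to $\pi$ with only a constant loss.
\end{itemize}

\section{Estimation of the Mobility Models}\label{sec:learn}

When the matrices $P_j$ are unknown, we proceed in epochs $n=1,2,\dots$. Epoch $n$ keeps all sensors awake for $n$ steps. It estimates each $P_j$ from the transition counts in those steps, with one added to every count. It then makes $n$ runs of $H_n=\lceil\ln(n+2)\rceil$ steps each. Every run starts BSA-A afresh with the estimated matrices, and truncates the timers so that all sensors are awake at its last step.

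\begin{theorem}\label{thm:learn}
Under Assumption~\ref{ass}, this policy has average cost at most $104\,J^\circ$.
\end{theorem}

The proof is in Appendix~\ref{app:learn}. The statement is asymptotic, and we claim no polynomial bound on the length of the transient.

\section{Discounted Cost Setting}\label{sec:discset}

For $\gamma\in(0,1)$, let
\begin{equation}\label{eq:abel}
V(\pi)=\E\sum_{t\ge1}\gamma^{t-1}g_t=(1-\gamma)\sum_{T\ge1}\gamma^{T-1}C_T(\pi).
\end{equation}
Let $V^*$ and $V^\circ$ be the infima over policies and over informed policies. By \eqref{eq:abel}, a ratio that holds for every horizon $T$ holds for every $\gamma$. It also holds for the average cost.

Theorem~\ref{thm:avg} is not enough here, because the horizon $1/(1-\gamma)$ may be far shorter than $t_*$. During that transient, independent intruders can be synchronized by their common starting time.

\section{Discounted Cost Algorithms}\label{sec:discalg}

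In both algorithms below, each sensor has one meter, which watches all the intruders. Its deadline is the earlier of its ring time and the next multiple of $N$. It also has a \emph{level} in $\{1,\dots,\ell\}$, initially $\ell$. Assumption~\ref{ass} is not needed. The proofs are in Appendix~\ref{app:disc}.

\subsection{Balancing with back-off (BSA-D)}

Fix integers $b\ge2$ and $\ell\ge1$ with $b^\ell\ge N$. A sensor at level $h$ has polling rate $b^{-h}$. Its meter restarts only when it rings, and every intruder detected at or after the latest start or restart is fresh. A ring sets the level to $1$. A wake-up with no ring and with $U_t\le b^{-h}$ sets it to $\min\{h+1,\ell\}$. Otherwise the level is unchanged.

\begin{theorem}\label{thm:disc}
For arbitrary $P_1,\dots,P_k$, every informed policy $\pi$ and every $T$,
\[
C_T(\text{\rm BSA-D})\le(b+\ell+3)\,C_T(\pi).
\]
With $b=1+\lceil\sqrt{\ln N}\rceil$ and $\ell=\lceil\log_bN\rceil$, this gives $V(\text{\rm BSA-D})\le O(\log N/\log\log N)\,V^\circ$ for all $\gamma$.
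\end{theorem}

A step again takes $O(kN^3)$ arithmetic operations. For $N=121$, the network size used in \cite{PCB}, the choice $b=\ell=4$ gives a factor $11$ under both criteria. At realistic sizes this bound is thus smaller than the constant of Theorem~\ref{thm:avg}, which we have not optimized.

\subsection{Operation without a central controller (BSA-L)}

Suppose that all $P_j$ equal one matrix $P$, known to the sensors. An awake sensor only counts the intruders in its cell and broadcasts the count to the other awake sensors. All sensors have access to the coins.

Let $\ell=\lceil\log_2N\rceil$, and let $R_t$ be the largest $h\in\{0,\dots,\ell\}$ with $U_t\le2^{-h}$. Every sensor awake at time $t$ restarts its meter and declares fresh exactly the intruders detected at $t$. It takes level $\ell$ if $N$ divides $t$, and level $\min\{R_t+1,\ell\}$ otherwise. At level $h$ its polling rate is $2^{-h}$. Its timer is then a function of the current counts, the time and the coins, so the sensor can compute it alone.

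\begin{theorem}\label{thm:local}
If the intruders share a transition matrix, then for every informed policy $\pi$ and every $T$,
\[
C_T(\text{\rm BSA-L})\le(2\lceil\log_2N\rceil+4)\,C_T(\pi).
\]
\end{theorem}

\section{Lower Bounds for the Discounted Cost}\label{sec:lower}

The next two results hold under Assumption~\ref{ass}, and so concern instances to which Theorem~\ref{thm:avg} applies. In these instances $k$, $c$ and $\gamma$ vary with $N$, and the matrices $P_j$ differ.

\begin{theorem}\label{thm:gap}
For all large $N$ there is an instance with $N$ sensors, satisfying Assumption~\ref{ass}, for which $V^*\ge\Omega(\log N/\log\log N)\,V^\circ$. Hence the supremum of $V^*/V^\circ$ over instances with $N$ sensors is $\Theta(\log N/\log\log N)$.
\end{theorem}

By a \emph{polynomial-time policy} we mean a randomized algorithm that, given an instance with rational data and the history, computes the timers at time $t$ in time polynomial in $t$ and the size of the instance.

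\begin{theorem}\label{thm:hard}
There is an absolute constant $\eta>0$ with the following property. If a polynomial-time policy has discounted cost at most $\eta\sqrt{\ln N}\,V^*$ on all instances that satisfy Assumption~\ref{ass} and have $N$ large, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}

Both theorems come from one construction, given in Appendix~\ref{app:lower}. Intruders travel unseen and reach secret shelters at widely separated times. A controller that knows the destinations wakes all the shelters once, to give them instructions. One that does not must search them again on each timescale. Learning the destinations cheaply requires a small set cover.

\section{Conclusions and Future Work}\label{sec:concl}

For any number of independent, ergodic and identifiable intruders, steady-state sleep-scheduling can be solved within a constant factor in polynomial time, and partial observation costs only a constant factor. The discounted problem has an unbounded information gap and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no constant-factor approximation.

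The best polynomial-time ratio for the discounted cost remains open between $\sqrt{\log N}$ and $\log N/\log\log N$. We also do not know whether a constant factor for the average cost is possible without intruder identities. Our proofs do not cover noisy or overlapping sensors, sensors that report only presence, or multi-hop communication.

\appendix

\section{Analysis of the meters}\label{app:meter}

Fix one of our algorithms. Let $\F_s$ be generated by its reports and coins up to time $s$. Let $\G_s$ be generated by $\F_s$ and all locations up to time $s$. A competing informed policy runs on the same intruder paths. Its private randomness is independent of the paths and the coins, and we include it in $\G_0$.

\begin{lemma}\label{lem:filter}
Let $a\le s<t$ be deterministic. On the event that $j$ is detected at some time in $[a,s]$,
\[
\Prb\big(X^j_t=i\mid\F_s,\G_a,(U_r)_{r>s}\big)=\big[p_s^jP_j^{t-s}\big]_i .
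\]
\end{lemma}

\begin{proof}
Fix all the coins. Each awake set is then a function of the earlier reports. So the event that the reports up to $s$ take given values has the form $\bigcap_j\bigcap_{r\le s}\{X^j_r\in B^j_r\}$, where $B^j_r$ is the reported cell or the complement of $A_r$. Given this event, the paths remain independent. Path $j$ has law proportional to $\prod_rP_j(x_{r-1},x_r)\prod_{r\le s}\I\{x_r\in B^j_r\}$, which gives the recursion for $p^j_s$. If $B^j_r$ is a single cell for some $r\in[a,s]$, the parts of path $j$ before and after $r$ are independent. Further conditioning on $\G_a$ then leaves the law of $X_t^j$ unchanged.
\end{proof}

Consider a meter of sensor $i$ that watches $S$. Let $y_t$ count the intruders in cell $i$ at time $t$ that were fresh for this meter at the last wake-up before $t$. Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:comp}
\E[y_t\I_{\mathcal E}]=\E[\mu_t\I_{\mathcal E}]
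\end{equation}
whenever $\mathcal E$ is determined by $\F_s$, $\G_a$ and the coins, and on $\mathcal E$ that last wake-up is $s$ and every fresh intruder was detected in $[a,s]$.

The intervals $(\sigma,\tau]$ between consecutive starts of the meter are its \emph{phases}. The \emph{load} of a phase up to time $T$ is $\min\{c,\sum_{\sigma<t\le\tau\wedge T}\mu_t\}$. The load of a meter is the sum of the loads of its phases.

Intruder $j$ is \emph{exposed} at $t$, written $e^j_t=1$, if it is counted in $y_t$ for a meter that does not ring at $t$. Otherwise $e^j_t=0$. A sensor is \emph{blind} to $j$ if it has a meter watching $j$ and $j$ was not fresh at its latest wake-up. We use two immediate facts.
\begin{itemize}
\item[(E1)] If $j$ is missed at $t$, then $e_t^j=1$ or $j$ is in the cell of a sleeping sensor that is blind to $j$.
\item[(E2)] The value $e^j_t$ is determined by $\G_{t-1}$ and the locations $X_t$, and $U_t$ is independent of these.
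\end{itemize}

An \emph{informed schedule} for sensor $i$ is its sequence of wake-ups under some informed policy. Its \emph{$S$-cost} at time $t$ is $c$ if $i$ is awake, and otherwise the number of members of $S$ in cell $i$. When $S$ contains all intruders, these costs sum over $i$ to $g_t$.

\begin{lemma}\label{lem:meter}
Fix a meter and a horizon $T$.

(a) The number of rings, multiplied by $c$, is at most the load. The expected number of exposures at this meter is at most the expected load.

(b) Let $a\le T$. Conditionally on $\G_a$, the expected load of the phases with $\sigma\ge a$ is at most the expected $S$-cost over $(a,T]$ of any informed schedule for the sensor.
\end{lemma}

\begin{proof}
(a) A phase that ends in a ring by time $T$ has load $c$. By \eqref{eq:comp} with $a=0$, the expected number of exposures equals the expected sum of $\mu_t$ over the times without a ring. Within each phase, that sum is at most the load.

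(b) Fix $\sigma$ and condition on $\G_\sigma$, on the event that a phase $(\sigma,\tau]$ starts at $\sigma$. Put $\tau'=\tau\wedge T$. The first wake-up $w>\sigma$ of the informed schedule is $\G_\sigma$-measurable, because that timer was set by time $\sigma$. The schedule's $S$-cost over $(\sigma,\tau']$ is at least
\[
c\,\I\{w\le\tau'\}+\sum_{\sigma<t\le\tau',\ t<w}y_t .
\]
For $\sigma\le s<t$, consider the event that $t\le\tau'$, that $t<w$, and that our sensor's last wake-up before $t$ is $s$. It is determined by $\F_s$, $\G_\sigma$ and the coins. By \eqref{eq:comp} with $a=\sigma$, we may therefore replace $y_t$ by $\mu_t$ without changing the conditional expectation. The resulting expression is at least $\min\{c,\sum_{\sigma<t\le\tau'}\mu_t\}$. The phases are disjoint, so summing over $\sigma\ge a$ proves the claim.
\end{proof}

\section{Analysis of BSA-A}\label{app:avg}

Fix $T$. Let $\Lambda^j$ be the expected total load of the meters watching $j$. Put $\Lambda=\sum_j\Lambda^j$ and $\beta=\sum_ic/u_i$. We first bound the cost of BSA-A in terms of $\Lambda$ and $\beta$, and then bound these two quantities.

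\subsection{Recovery of a lost intruder}

Fix $j$ and drop it from $e$, $D$, $h$ and $z$. An \emph{episode} is a maximal run of times after which $j$ is lost. Within an episode, $D_t$, $h_t$ and $z_t$ are nondecreasing, and $h_t\le1+2c|D_t|$. By Lemma~\ref{lem:meter}(a), the last pools of the episodes up to time $T$ satisfy
\begin{equation}\label{eq:pools}
\E\sum_{\text{episodes}}c|D|\le\Lambda^j .
\end{equation}

\begin{lemma}\label{lem:inv}
Suppose that after time $t-1$ either $j$ is tracked, or $j$ is lost and $U_t\le1/z_{t-1}$. Then $j$ is detected at $t$ unless $e_t=1$.
\end{lemma}

\begin{proof}
Let $i$ be blind to $j$ after time $t-1$. Let $s$ be its latest wake-up and $q$ its polling rate. With $\sigma$ and $a$ as in step (iii) at time $s$, intruder $j$ was missed throughout $[\max\{\sigma,a\},s]$. Hence $j$ was lost after time $s$, with $1\le t_j\le\max\{\sigma,a\}$.

If $\sigma\ge a$, then $\sigma$ is a ring during this episode, so $i\in D_s$ and $q\ge1/h_s$. If $\sigma<a$, then $s-t_j\ge u_i$, so $q\ge2/u_i\ge2/(s-t_j)$. In both cases $q\ge1/z_s$.

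Since $z$ is nondecreasing, any coin that ends this episode also wakes $i$. So the episode is still running after time $t-1$, and $U_t\le1/z_{t-1}$ wakes $i$. Under the hypothesis, therefore, no blind sensor sleeps at $t$, and (E1) applies.
\end{proof}

\begin{lemma}\label{lem:lost}
Let $T_j$ be the number of times in $[1,T]$ after which $j$ is lost. Then $\E T_j\le6\Lambda^j+2$.
\end{lemma}

\begin{proof}
Let $\lambda_t$ indicate that $j$ is lost after time $t$. Let $Y$ be the sum of $z_{t-1}$ over the times $t\le T$ at which $j$ changes from lost to tracked. By Lemma~\ref{lem:inv}, (E2) and $z\ge1$,
\[
\E Y\ge\E\sum_{t=1}^T\lambda_{t-1}(1-e_t)\ge\E T_j-1-\E\sum_{t=1}^T\lambda_{t-1}e_t .
\]
In an episode of length $n$ with last pool $D$, we have $z\le1+2c|D|+n/2$. By Lemma~\ref{lem:inv}, an episode can begin at $t$ only if $(1-\lambda_{t-1})e_t=1$. So \eqref{eq:pools} gives
\[
\E Y\le\E\sum_{t=1}^T(1-\lambda_{t-1})e_t+2\Lambda^j+\tfrac12\E T_j .
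\]
Combine the two bounds and use $\E\sum_te_t\le\Lambda^j$ from Lemma~\ref{lem:meter}(a).
\end{proof}

\begin{lemma}\label{lem:cost}
$C_T(\text{\rm BSA-A})\le3\beta T+15\Lambda+4k$.
\end{lemma}

\begin{proof}
There are at most $\sum_jT_j$ misses. Wake-ups at multiples of $u_i$ cost at most $\beta T$. In expectation, those with $U_t\le2/u_i$ cost at most $2\beta T$, and rings cost at most $\Lambda$.

Any other wake-up of $i$ at $t$ occurs because $U_t\le1/h_s$ for an intruder $j$ with $i\in D_s$, where $s$ is the previous wake-up. That episode of $j$ is still running after time $t-1$, since the coin that ends it would wake $i$. There are two cases.
\begin{itemize}
\item If $h_s=h_{t-1}$, then the conditional expected cost at $t$ of all such wake-ups due to $j$ is at most $c|D_{t-1}|/h_{t-1}\le1$. Their total expected cost is at most $\E T_j$.
\item Otherwise $h$ increased at some time $r\in(s,t)$, while $i\in D_{r-1}$ was asleep. Charge the wake-up to $(i,r)$. Each pair is charged at most once, and the charges to $r$ total at most $c|D_{r-1}|\le h_{r-1}\le h_r-h_{r-1}$. Over an episode they total at most $2c|D|$. By \eqref{eq:pools}, their expected sum is at most $2\Lambda^j$.
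\end{itemize}
The cost is thus at most $3\beta T+3\Lambda+2\sum_j\E T_j$. Now apply Lemma~\ref{lem:lost}.
\end{proof}

\subsection{Decoupling the intruders}

Fix an informed policy $\pi$. For a time interval $I$, let $\kappa_i(I)$ be its expected cost at sensor $i$ during $I$, counting all intruders. Put
\[
f_i^a(v)=\sum_j\E\min\{c,m_{ij}(X^j_a,v)\}.
\]
For $a\ge t_*$ we have $|f^a_i(v)-f_i(v)|\le c/100$.

Whether $\pi$ wakes $i$ during $(a,a+v]$ is determined by $\G_a$. If it does not, every visit to cell $i$ in that interval is missed. Hence
\begin{equation}\label{eq:block}
\kappa_i\big((a,a+v]\big)\ge\E\min\Big\{c,\sum_jm_{ij}(X_a^j,v)\Big\}\ge c\big(1-e^{-f_i^a(v)/c}\big).
\end{equation}
The second inequality uses independence and the bound $\min\{1,\sum_j x_j\}\ge1-\prod_j(1-x_j)$ for $x_j\in[0,1]$.

\begin{lemma}\label{lem:base}
$\beta T\le11.4\,C_T(\pi)+O(N(t_*+1))$.
\end{lemma}

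\begin{proof}
The sensors with $u_i=N$ contribute at most $cT\le C_T(\pi)$ in total. For any other sensor, the choice of $u_i$ and the monotonicity of $f_i$ give $f_i(4u_i)>c/2$. By \eqref{eq:block}, each block of $4u_i$ steps after $t_*$ costs $\pi$ at least $(1-e^{-0.49})c>0.387c$ at that sensor. So $cT/u_i\le10.4\,\kappa_i((0,T])+O(t_*+1)$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:load}
$\Lambda\le4.61\,C_T(\pi)+O(Nk(t_*+N))$.
\end{lemma}

\begin{proof}
Fix a sensor $i$ that has meters, and put $u=u_i$. Cut all its phases at the multiples of $u$, and define the load of each piece as for a phase. This cannot decrease the total load. Consider a window $I=(a+u,a+2u]\subseteq(0,T]$, where $a\ge t_*$ is a multiple of $u$. At most $t_*+3N$ steps lie outside such windows, and they carry load at most $c$ per step and meter.

Write $m_j=m_{ij}(X^j_a,2u)$, and call $j$ \emph{heavy} if $m_j\ge c$. Let $r_j$ be the least expected $\{j\}$-cost over $I$, given $X^j_a$, of an informed schedule whose timer may be set freely at time $a$. This is the value of a finite-horizon Markov decision problem for intruder $j$ alone. The other intruders are independent of $j$ and could serve only as randomization. Thus $(m_j,r_j)$ is a function of $X^j_a$, and these pairs are independent over $j$.

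We bound the expected load of meter $(i,j)$ in $I$, given $\G_a$, in two ways.
\begin{itemize}
\item For $t\in I$, the last wake-up $s<t$ lies in $[a+u,a+2u)$, so freshness requires a detection in $[a,s]$. By \eqref{eq:comp}, the expected load is at most $\E[\sum_{t\in I}y_t\mid\G_a]\le m_j$.
\item At most one piece comes from a phase with $\sigma<a+u$, and its load is at most $c$. Apply Lemma~\ref{lem:meter}(b), on the interval $I$, to the other pieces and a schedule attaining $r_j$. The expected load is then at most $c+r_j$.
\end{itemize}
Use the second bound when $j$ is heavy and the first otherwise. The expected load in $I$ of all $k$ meters is then at most
\begin{equation}\label{eq:split}
f_i^a(2u)+\sum_j\E\big[r_j\I\{j\text{ heavy}\}\big].
\end{equation}

We have $f_i^a(2u)\le0.51c$, and $x\le1.28(1-e^{-x})$ on $[0,0.51]$. By \eqref{eq:block}, the first term of \eqref{eq:split} is at most $1.28\,\kappa_i((a,a+2u])$.

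For the second term, note that $\sum_j\Prb(j\text{ heavy})\le f^a_i(2u)/c\le0.51$. Given $\G_a$, the expected cost of $\pi$ at sensor $i$ during $I$ is at least $\max_jr_j$. By independence,
\[
\kappa_i(I)\ge\sum_j\E\big[r_j\I\{j\text{ is the only heavy intruder}\}\big]\ge0.49\sum_j\E\big[r_j\I\{j\text{ heavy}\}\big].
\]
Now sum over windows and sensors. Each time lies in at most two of the intervals $(a,a+2u]$, and $2(1.28)+1/0.49<4.61$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Combine Lemmas~\ref{lem:cost}, \ref{lem:base} and~\ref{lem:load}, using $3(11.4)+15(4.61)<104$.
\end{proof}

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}

In this appendix the implied constants depend on the instance. Let $C^\circ_H(x)$ be the optimal informed cost over $H$ steps from the joint location $x$. Every informed policy pays at least $\min_xC_H^\circ(x)$ in expectation in each block of $H$ steps, so this minimum is at most $HJ^\circ$. The joint chain is irreducible by Assumption~\ref{ass}. From any $x$, one can keep all sensors awake until it reaches a minimizing location. Hence $C^\circ_H(x)\le HJ^\circ+O(1)$, uniformly in $x$ and $H$.

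Let $\delta_n$ be the largest total variation error of an estimated row in epoch $n$. Then $\E\delta_n=O(n^{-1/2})$. Indeed, for the transition and visit counts of intruder $j$, the quantity $n_{xy}-P_j(x,y)n_x$ is a martingale with variance at most $n$, and Chebyshev's inequality gives $\Prb(n_x<\nu_j(x)n/2)=O(1/n)$.

By coupling the paths, the $H$-step cost of any informed policy differs by at most $(N+k)kH^2\delta_n$ between the true and the estimated model. Also, one value of $t_*$ serves all models in a neighbourhood of the true one. This is because the worst-case distance to stationarity is continuous in the matrices at each fixed time and is nonincreasing in time.

The estimate lies outside that neighbourhood with probability $O(n^{-1/2})$, and a run then costs at most $(N+k)H_n$. Otherwise, apply Theorem~\ref{thm:avg} in the estimated model and add $cN$ for the final wake-up. The expected cost of a run is therefore at most
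\[
104H_nJ^\circ+O(1)+O(H_n^2n^{-1/2})=104H_nJ^\circ+O(1).
\]
Epoch $n$ thus has length $n(H_n+1)$ and expected cost at most $n(104H_nJ^\circ+O(1))$. Since $H_n\to\infty$ and each epoch is a vanishing fraction of the elapsed time, the theorem follows. \qed

\section{Analysis of BSA-D and BSA-L}\label{app:disc}

Let $\Lambda$ be the expected total load up to time $T$. By Lemma~\ref{lem:meter},
\[
\E\sum_{j}\sum_{t\le T}e_t^j\le\Lambda\le C_T(\pi).
\]

\paragraph{Energy.} In both algorithms a level falls only at a ring, and any other wake-up by a coin raises a level that is below $\ell$. So rings and coin wake-ups below level $\ell$ have expected cost at most $\ell\Lambda$. Coin wake-ups at level $\ell$ have expected cost at most $cT$, since their rate is at most $1/N$. Wake-ups at multiples of $N$ cost at most $cT$. As $cT\le C_T(\pi)$, the expected energy cost is at most $(\ell+2)C_T(\pi)$.

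\paragraph{Misses.} Fix $j$ and write $e_t=e^j_t$. Let $H_t$ be the highest level of a sensor blind to $j$ after time $t$, with $H_t=0$ if there is none. Then $H_0=0$. Write $\E_t$ for expectation given $\G_{t-1}$ and $X_t$. By (E2), it averages over $U_t$ with $e_t$ fixed.

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Put $\Phi_t=b^{H_t}\I\{H_t\ge1\}$. A sensor becomes blind only by ringing at a time when $j$ is missed, and it then has level $1$. If $H_{t-1}=0$, then $\Phi_t\le be_t$ by (E1).

Suppose $H_{t-1}=h\ge1$. If $U_t>b^{-h}$, no sensor of level $h$ is promoted, so $H_t\le h$. If $U_t\le b^{-h}$, all blind sensors are awake and $H_t\le h+1$. If moreover $e_t=0$, then $j$ is detected and $H_t=0$. In all cases,
\[
\E_t[\Phi_t-\Phi_{t-1}]\le be_t-\I\{H_{t-1}\ge1\}.
\]
Summing gives $\E\sum_t\I\{H_{t-1}\ge1\}\le b\,\E\sum_te_t$. By (E1), a miss at $t$ requires $e_t=1$ or $H_{t-1}\ge1$. So the expected number of misses of all intruders is at most $(b+1)\Lambda$. Add the energy cost.
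\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Put $\Phi_t=2^{H_t}\I\{H_t\ge1\}$ and $\rho_t=\min\{R_t+1,\ell\}$, so that $\E\,2^{\rho_t}=\ell+1$. At multiples of $N$ we have $H_t=0$. Hence $H_t\le\max\{H_{t-1},\rho_t\}$ at all times.

If $U_t>2^{-H_{t-1}}$, then $\rho_t\le H_{t-1}$, so $H_t\le H_{t-1}$. If $U_t\le2^{-H_{t-1}}$ and $e_t=0$, then all blind sensors are awake, $j$ is detected and $H_t=0$. Therefore
\[
\E_t[\Phi_t-\Phi_{t-1}]\le(\ell+1)e_t-(1-e_t)\I\{H_{t-1}\ge1\}.
\]
By (E1), the indicator of a miss at $t$ is at most $e_t+(1-e_t)\I\{H_{t-1}\ge1\}$. So the expected number of misses of all intruders is at most $(\ell+2)\Lambda$. Add the energy cost.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{The construction}

Take subsets $S_1,\dots,S_M$ of $[n]=\{1,\dots,n\}$, where $M\ge0$. Take integers $d,m\ge1$ and a number $\varepsilon\in(0,1]$. Define
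\begin{gather*}
G=\Big\lceil\frac4\varepsilon\ln\frac{32m}\varepsilon\Big\rceil,\qquad B=1+\Big\lceil\frac{2mG}\varepsilon\Big\rceil,\qquad a_s=(M+1)B^s,\qquad L=a_{m+1},\\
F=nmGL,\qquad K=2LF,\qquad Z=4LFmdK,\qquad c=\frac1{2dL},\qquad\gamma=1-\frac1{2L}.
\end{gather*}
Note that $cdK=F$. The cells are a start cell, \emph{transit} cells $(t,y,z)$ with $1\le t<L$, $y\in[K]$ and $0\le z\le Z$, and \emph{shelters} $(y,w)\in[K]\times[d]$.

For each element $v\in[n]$ and each scale $s\in[m]$, there are $L/a_s$ groups of $G$ intruders. Thus $k\le F$. An intruder of type $(v,s)$ leaves the start cell with a uniform \emph{key} $y\in[K]$. At time $t$, for $1\le t<a_s$, it is in cell $(t,y,z)$. Here $z=0$ if $t\le M$ and $v\in S_t$, and otherwise $z$ is a new uniform draw from $[Z]$. At time $a_s$ it enters shelter $(y,w)$, with $w$ uniform in $[d]$, and stays there. This is a time-homogeneous Markov chain on the cells.

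\begin{lemma}\label{lem:yes}
$V^\circ\le3F$. If at most $d$ of the sets cover $[n]$, then $V^*\le4F$.
\end{lemma}

\begin{proof}
An informed policy knows all keys at time $M+1<a_1$. It wakes all shelters at that time, at cost $F$. Afterwards it keeps awake only the shelters whose key belongs to some intruder, at discounted cost at most $cdk/(1-\gamma)=k\le F$. The misses in transit number at most $\sum_{v,s}G(L/a_s)a_s=F$.

Given a cover, an ordinary policy learns all keys by waking $(t,y,0)$ at time $t$, for all $y$ and all $S_t$ in the cover. This adds at most $cdK=F$.
\end{proof}

For a run of an ordinary policy, let $\widehat C=\sum_{1\le t<L}g_t$. Since $\gamma^L\ge1/2$, we have $\E\widehat C\le2V(\pi)$. Let $\mathcal C_y$ be the set of $t\le M$ such that sensor $(t,y,0)$ is awake at time $t$. Call $y\in[K]$ \emph{good} if $|\mathcal C_y|\le md$ and the sets $S_t$, $t\in\mathcal C_y$, leave fewer than $\varepsilon n$ elements uncovered.

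\begin{lemma}\label{lem:no}
For every policy, $\Prb(\widehat C<mF/4\text{ and no }y\text{ is good})\le1/2$.
\end{lemma}

\begin{proof}
If $\widehat C<mF/4$, then $|A_t|\le mdK$ for $1\le t<L$. The draws of $z$ at time $t$ are independent of $A_t$. So the probability that $\widehat C<mF/4$ and some intruder is detected in a transit cell with $z\ne0$ is at most $LkmdK/Z\le1/4$. It therefore suffices to prove the bound $1/4$ for a modified run, in which such detections are suppressed and counted as misses. We extend the policy arbitrarily to any new histories.

Fix $s$ and let $W_s=[a_s,a_{s+1})$. Say that shelter $(y,w)$ is \emph{opened for $v$} at time $t$ if either $t\in\mathcal C_y$ and $v\in S_t$, or $t\in W_s$ and the shelter is awake at $t$. We may draw each intruder's shelter at the outset. An intruder of type $(v,s)$ is then detected during $[1,a_{s+1})$ exactly when its shelter is opened for $v$ at some time. Call $v$ \emph{neglected} if at least a fraction $\varepsilon/4$ of the shelters are never opened for it. A group of type $(v,s)$ is \emph{unlucky} if $v$ is neglected and yet all its members are detected during $[1,a_{s+1})$.

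We claim that each group is unlucky with probability at most $(1-\varepsilon/4)^G$. Fix the policy's randomness and the paths of all intruders outside the group. List the shelters in order of first opening for $v$, with the unopened ones last and with ties broken in a fixed order. A member affects no report before its shelter is opened. Hence the $r$th shelter in the list is determined by which members belong to each of the first $r-1$. The map from the members' shelters to their ranks in the list is therefore a bijection onto $[dK]^G$, and the ranks are independent and uniform. In an unlucky group all ranks are at most $(1-\varepsilon/4)dK$. This proves the claim.

By Markov's inequality, the probability that more than a fraction $\varepsilon/8$ of the groups of scale $s$ are unlucky is at most $(8/\varepsilon)e^{-\varepsilon G/4}\le1/(4m)$. So with probability at least $3/4$ this happens at no scale. Assume that it happens at no scale, and suppose for a contradiction that $\widehat C<mF/4$ and no $y$ is good.

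Some window $W_s$ then has cost below $F/4$, so fewer than $dK/4$ shelters wake during it. Also $\sum_y|\mathcal C_y|<mdK/4$, so at least $3K/4$ values of $y$ have $|\mathcal C_y|\le md$. Hence at least half of the shelters $(y,w)$ both sleep throughout $W_s$ and have $|\mathcal C_y|\le md$. As no $y$ is good, each of these is unopened for at least $\varepsilon n$ elements. The unopened fraction, averaged over $v$, is thus at least $\varepsilon/2$. It follows that at least a fraction $\varepsilon/4$ of the elements are neglected.

Consequently, at least a fraction $\varepsilon/8$ of the $nL/a_s$ groups of scale $s$ have a member that is missed throughout $W_s$. The cost in $W_s$ is then at least
\[
\frac\varepsilon8\cdot\frac{nL}{a_s}\cdot(B-1)a_s\ge\frac F4,
\]
which is a contradiction.
\end{proof}

\paragraph{Enforcing Assumption~\ref{ass}.} We may pad the instance with unused cells, and we make each chain stay put in cells that it never visits. Now replace each row of each $P_j$ by its mixture with the uniform distribution, giving the latter weight $\theta=(1-\gamma)^2/(k(N+k))$. The new instance satisfies Assumption~\ref{ass}. The two instances can be coupled so that their paths differ by time $t$ with probability at most $k\theta t$. So the discounted cost of any policy, informed or not, changes by at most $(N+k)k\theta\sum_tt\gamma^{t-1}=1$.

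\subsection{Proof of Theorem~\ref{thm:gap}}

Take $M=0$ and $n=d=\varepsilon=1$. No $y$ can be good, so Lemma~\ref{lem:no} gives $V^*\ge mF/16$, while $V^\circ\le3F$. After the perturbation, the ratio is at least $(mF/16-1)/(3F+1)=\Omega(m)$. Here $B=O(m\log m)$, so the construction has $e^{O(m\log m)}$ cells. Given $N$, choose the largest $m$ that fits and pad to $N$ cells. Then $m=\Omega(\log N/\log\log N)$. Theorem~\ref{thm:disc} supplies the matching upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use the following result \cite[Corollary 1.5 of the arXiv version]{DS}: for every $\alpha>0$, it is NP-hard to approximate set cover within $1-\alpha$ times the natural logarithm of the size of the instance.

Take a set cover instance with $n_0$ elements and $M$ sets, and put $Q=n_0+M$. Let $d$ be its optimum, which we may assume known by trying every value up to $M$. Set $m=\lceil\sqrt{\ln Q}\rceil$ and $\varepsilon=8^{-m}$.

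Apply the construction to the $n\le n_0$ elements that are not yet covered. We have $G,B=2^{O(m)}$, and so $L=(M+1)2^{O(m^2)}=Q^{O(1)}$. We may therefore pad the instance to $N=Q^{C}$ cells, for an absolute integer $C$. The perturbed instance can be written down in polynomial time.

Let $\eta=1/(256\sqrt C)$, so that $\eta\sqrt{\ln N}\le m/256$. Take the assumed policy for the perturbed instance and run it on the unperturbed one. By Lemma~\ref{lem:yes}, its discounted cost is at most
\[
\frac m{256}(4F+1)+1\le\frac{mF}{32}.
\]
Hence $\E\widehat C\le mF/16$ and $\Prb(\widehat C\ge mF/4)\le1/4$. By Lemma~\ref{lem:no}, some $y$ is good with probability at least $1/4$.

The families $\mathcal C_y$ are determined by the first $M$ steps, which we can simulate in polynomial time. Repeating the simulation, we find with high probability at most $md$ sets that reduce the number of uncovered elements by a factor greater than $8^m\ge e^{2m}$. After at most $1+\ln n_0/(2m)$ such rounds, all elements are covered. The number of sets used is at most
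\[
d\Big(\tfrac12\ln n_0+\big\lceil\sqrt{\ln Q}\,\big\rceil\Big).
\]
For large instances this beats the ratio in the cited result with $\alpha=1/4$, in randomized polynomial time. Therefore $\mathrm{NP}\subseteq\mathrm{BPP}$. \qed

\end{document}
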